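\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ELdim}{ELdim}
\DeclareMathOperator{\Ldim}{Ldim}
\def\calH{\mathcal{H}}
\def\calX{\mathcal{X}}
\def\calS{\mathcal{S}}

\title{A Short Proof of Optimality for Learning\\ with Mistakes and Abstentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns an online classifier that may abstain and is allowed at most $k$ mistakes. Zhang and Chaudhuri proved that the optimal number of rounds on which it errs or abstains is the Extended Littlestone's Dimension of the hypothesis class, and that their algorithm SOA.DK attains this number.

We give a simpler proof of their theorem, for the same algorithm and for all hypothesis classes. First, we observe that their definition also makes sense at mistake budget $-1$, where it gives $+\infty$. This removes the boundary cases, and lets one potential control both mistakes and abstentions. Second, we bound the change in this potential by one chain of inequalities, valid whatever the algorithm predicts. We also replace the inductions behind their upper bounds on the dimension by direct counting.
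\end{abstract}

\section{Introduction}

When a wrong answer costs much more than a referral to an expert, it is natural to cap the number of errors of a classifier and let it decline the inputs it is unsure of. In the online setting, Li, Littman, Walsh and Strehl~\cite{LLWS11} studied a cap of zero, and Sayedi, Zadimoghaddam and Blum~\cite{SZB10} studied a general cap $k$. Zhang and Chaudhuri~\cite{ZC16} then found the exact tradeoff for every hypothesis class. Their main theorem says that the tradeoff is given by the Extended Littlestone's Dimension and is attained by an algorithm called SOA.DK.

Their analysis of SOA.DK has two parts. The first characterizes difficult trees, and then the dimension, by recursions that differ for $k=0$ and $k\ge 1$; this takes eight implications. The second is a joint induction on the budget and the dimension. It has two base cases, one needing its own induction, and an inductive step that argues by contradiction for each possible prediction. A later analysis of a related problem~\cite{RSRT23} uses a potential in place of the induction, but still needs a second argument, with a second tree construction, to show that the budget is respected.

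In this paper, we prove the theorem with one tree construction and one chain of inequalities. Two observations make this possible. First, a nonempty class has infinite dimension at budget $-1$. A learner that keeps the dimension finite therefore cannot overspend, and the mistake bound needs no proof of its own. Second, the prediction of SOA.DK need only be compared with two alternatives: abstaining, and predicting the label that leaves the larger dimension. The scores of these two alternatives are exactly the two quantities in the tree construction. The proof appears in full in Appendix~\ref{app:main} and uses no outside result.

Next, we turn to the upper bounds on the dimension in~\cite{ZC16}, including those for the non-realizable case, and derive them by counting paths. This part is not needed for the main theorem.

\section{The Setting}

We use the model of~\cite{SZB10,ZC16}. In round $t$ the learner sees $x_t\in\calX$, outputs $\hat y_t\in\{-1,+1,\bot\}$, and is told the label $y_t\in\{-1,+1\}$. The round is a \emph{mistake} if $\hat y_t=-y_t$, an \emph{abstention} if $\hat y_t=\bot$, and \emph{nontrivial} in either case.

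\paragraph{Basic Notations.} Throughout, $\calH$ is a nonempty, possibly infinite, class of functions from $\calX$ to $\{-1,+1\}$. For $V\subseteq\calH$ and an example $x$ that is clear from context, put $V_y=\{h\in V: h(x)=y\}$. We write $\binom{t}{\le j}=\sum_{i=0}^j\binom ti$. Results of~\cite{ZC16} are numbered as in its arXiv version.

\paragraph{Realizable and Non-realizable Cases.} A labeled sequence is \emph{$\calH$-realizable} if some $h\in\calH$ agrees with all of its labels. Let $\calH^l$ consist of the functions that differ from a member of $\calH$ on at most $l$ points. A sequence has \emph{$l$-bias} if it is $\calH^l$-realizable.

\paragraph{The $k$-SZB Model.} A learner achieves a \emph{$(k,m)$-SZB bound} on a set of sequences if, on each of them, it makes at most $k$ mistakes and has at most $m$ nontrivial rounds.

\section{Extended Littlestone's Dimension}
\label{sec:main}

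We first recall the dimension and the algorithm from~\cite{ZC16}. We then state the one property of the dimension that we need, followed by the main theorem.

\subsection{Background: Extended Mistake Trees and SOA.DK}

\paragraph{Extended Mistake Trees.} An extended mistake tree for $V$ is a finite rooted tree, possibly a single leaf. Each internal node carries an example and has two children, one for each label. A \emph{solid} edge leads to each child, and an additional \emph{dashed} edge leads to one of them. Each leaf carries a hypothesis in $V$ that agrees with all the examples and labels on the way from the root. Where two edges are parallel, a path may use either one.

\begin{definition}
\label{def:eldim}
An extended mistake tree is \emph{$(k,m)$-difficult} if every root-to-leaf path with at most $k$ solid edges has at least $m$ edges. The \emph{Extended Littlestone's Dimension} $\ELdim(V,k)$ is the supremum of the integers $m\ge0$ for which $V$ has a $(k,m)$-difficult tree, with $\sup\emptyset=-\infty$.
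\end{definition}

Lowering $m$ preserves difficulty. So for an integer $m\ge0$, a $(k,m)$-difficult tree for $V$ exists exactly when $\ELdim(V,k)\ge m$. A single leaf shows that a nonempty class has dimension at least $0$. The empty class has no trees, so its dimension is $-\infty$.

\paragraph{Extended Standard Optimal Algorithm.} SOA.DK keeps a state $(V,j)$, consisting of a version space and a remaining budget. It starts from $(\calH,k)$. Given an example $x$, the \emph{scores} of the three predictions are
\[
s_{y}=\ELdim(V_{-y},j-1)\quad (y=\pm1),\qquad\qquad s_\bot=\max_{y=\pm1}\ELdim(V_y,j).
\]
The algorithm uses the first of the following rules that applies.\footnote{The pseudocode in~\cite{ZC16} prints the test for Rule 1 as $x_t\in\mathrm{DIS}(V)$. The comment beside it and the analysis show that $x_t\notin\mathrm{DIS}(V)$, that is, agreement, is meant.}
\begin{enumerate}
\item If all hypotheses in $V$ give $x$ the same label, predict that label.
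\item If $j=0$, abstain.
\item Output a prediction of least score, breaking ties arbitrarily.
\end{enumerate}
When the label $y_t$ arrives, the state becomes $(V_{y_t},j-1)$ after a mistake and $(V_{y_t},j)$ after an abstention. A correct prediction leaves it unchanged.

\subsection{Optimality of SOA.DK}

\paragraph{Budget $-1$.} In~\cite{ZC16}, Definition~\ref{def:eldim} is stated for $k\ge0$. We apply it, unchanged, to $k=-1$ as well. No path has at most $-1$ solid edges, so every tree is $(-1,m)$-difficult for every $m$. Hence
\begin{equation}
\label{eq:minus}
\ELdim(V,-1)=+\infty\qquad\text{whenever } V\neq\emptyset .
\end{equation}
The scores are now defined at $j=0$ too, and the next lemma needs no exception for that case.

\begin{lemma}[Joining Two Trees]
\label{lem:join}
For every class $V$, example $x$, label $y$ and integer $j\ge0$,
\[
\min\{\ELdim(V_y,j),\ \ELdim(V_{-y},j-1)\}\ \le\ \ELdim(V,j)-1 .
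\]
\end{lemma}

If $y$ attains the maximum in $s_\bot$, the left side is $\min\{s_\bot,s_y\}$. So the least score lies below the current dimension, as long as that is finite. This gives part (a) of the main theorem.

\begin{theorem}[Optimality of SOA.DK~\cite{ZC16}]
\label{thm:main}
Let $k,m\ge0$ be integers.
\begin{enumerate}[(a)]
\item If $\ELdim(\calH,k)\le m$, then SOA.DK achieves a $(k,m)$-SZB bound on $\calH$-realizable sequences.
\item If $\ELdim(\calH,k)\ge m$, then there is an adversary, showing only $\calH$-realizable sequences, against which no deterministic learner achieves a $(k,m-1)$-SZB bound.
\end{enumerate}
\end{theorem}

Taking $m=\ELdim(\calH,k)$ gives Theorem~2 of~\cite{ZC16}. The proof also yields an optimal rule that needs neither scores nor special cases.

\begin{corollary}
\label{cor:rule}
Theorem~\ref{thm:main}(a) remains true if Rules 1--3 are replaced by the following: predict a label $y$ with $\ELdim(V_y,j)\ge\ELdim(V,j)$ if there is one, and otherwise abstain.
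\end{corollary}

The proofs are given in Appendix~\ref{app:main}.

\section{Upper Bound on Extended Littlestone's Dimension}
\label{sec:growth}

We next bound the dimension by the number of paths that a class can realize. A \emph{depth-$t$ $\calX$-valued tree} assigns an example to each sign string of length less than $t$. A \emph{path} $\epsilon\in\{\pm1\}^t$ gives the labeled sequence $(x_1,\epsilon_1),\dots,(x_t,\epsilon_t)$, where $x_i$ is the example assigned to $(\epsilon_1,\dots,\epsilon_{i-1})$. Each hypothesis realizes exactly one path.

\begin{definition}
The \emph{tree shattering coefficient} $\calS(\calH,t)$ is the largest number of $\calH$-realizable paths in a depth-$t$ $\calX$-valued tree.
\end{definition}

\begin{theorem}[{\cite[Theorem 4]{ZC16}}]
\label{thm:growth}
For integers $k,t\ge0$, if $\ELdim(\calH,k)\ge t$ then $\calS(\calH,t)\ge\binom{t}{\le k+1}$. Consequently,
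\[
\ELdim(\calH,k)\le\sup\left\{t:\binom{t}{\le k+1}\le\calS(\calH,t)\right\}.
\]
\end{theorem}

The original proof combines recursions for $\ELdim$ and $\calS$ in another joint induction. In Appendix~\ref{app:growth} we instead exhibit one realizable path for each set of at most $k+1$ steps.

\section{Non-Realizable Case}
\label{sec:nonreal}

By Theorem~\ref{thm:main}, the optimal number of nontrivial rounds on sequences with $l$-bias is $\ELdim(\calH^l,k)$, and SOA.DK attains it when run on $\calH^l$. We bound this quantity in terms of $|\calH|$ and in terms of Littlestone's dimension $\Ldim(\calH)$, the supremum of the $t$ with $\calS(\calH,t)=2^t$.

\begin{theorem}
\label{thm:nonreal}
Let $k,l\ge0$ be integers.
\begin{enumerate}[(a)]
\item If $\calH$ is finite and $k\ge l$, then $\ELdim(\calH^l,k)\le k+(k+1)|\calH|^{\frac1{k+1-l}}$.
\item If $\Ldim(\calH)=d$ and $k\ge l+d$, then $\ELdim(\calH^l,k)\le(k+1)\,e^{\frac{2k+2}{k+1-l-d}}$.
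\end{enumerate}
\end{theorem}

Part (b) is Lemma~6 of~\cite{ZC16}. Part (a) slightly sharpens the bound $e(k+1)|\calH|^{1/(k+1-l)}$ of their Lemma~5.\footnote{One step of the computation printed for that lemma drops a factor $e^l$. Part (a) shows that the stated bound is nevertheless correct.} The proof is in Appendix~\ref{app:nonreal}. We do not revisit the case studies or the non-realizable lower bounds of~\cite{ZC16}.

\section{Related Work}

The closest work is~\cite{ZC16}, from which we take the dimension, the algorithm and the results being reproved. For $j\ge1$, Lemma~\ref{lem:join} is one direction of their recursion for $\ELdim$, proved by the same construction. Our proof of Theorem~\ref{thm:main}(b) is also theirs, and is included for completeness. Our contribution to the main theorem is the analysis in part (a): the use of~\eqref{eq:minus} to absorb both the special rules and the mistake bound, and the single comparison that replaces the case analysis.

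The plan of treating a dimension as a potential, and joining two trees to show that it drops, goes back to Littlestone~\cite{L88}. Giving infeasible states an infinite value is a standard device in dynamic programming; the point here is that the tree definition already supplies this value, so the joining argument covers it.

Several papers constrain the two kinds of mistakes of a learner that cannot abstain. Littlestone and Long~\cite{LL93} give a general optimal algorithm for such constraints. Raman, Subedi, Raman and Tewari~\cite[Section 3.1]{RSRT23} bound false positives by a potential argument, and then prove separately that the budget of false negatives is kept. The rule in Corollary~\ref{cor:rule} is a two-sided version of their rule, and the walks in Appendix~\ref{app:growth} trace out the shape that they call an apple tree. Balcan, Blum, Fragkia, Li and Sharma~\cite{BBFLS26} adapt $(k,m)$-difficult trees to the learning of verifiers. They also use their dimension as a potential, with a separate rule at budget zero.

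Finally, in Appendix~\ref{app:nonreal} we encode a hypothesis by the rounds on which a mistake-bounded learner errs. This idea is due to Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}. A similar count of paths that nearly agree with a class appears in~\cite[Lemma 64]{Ref26}.

\appendix

\section{Proofs from Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
If the minimum is $-\infty$ there is nothing to prove. Otherwise let $n\ge0$ be any integer not exceeding it. Below a new root $x$, place a $(j,n)$-difficult tree for $V_y$ on side $y$ and a $(j-1,n)$-difficult tree for $V_{-y}$ on side $-y$, with the dashed edge on side $y$. This is an extended mistake tree for $V$. A root-to-leaf path with at most $j$ solid edges either continues in the first subtree with at most $j$ of them, or spends one at the root and continues in the second with at most $j-1$. Either way it has at least $n+1$ edges, so $\ELdim(V,j)\ge n+1$.
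\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) SOA.DK always outputs a prediction of least score. Indeed, under Rule~1 its prediction has score $-\infty$, and under Rule~2 both alternatives have score $+\infty$ by~\eqref{eq:minus}.

Fix a realizable sequence, and let $\Phi=\ELdim(V,j)$ be the dimension of the current state. A hypothesis realizing the sequence never leaves $V$. So $\Phi\ge0$ throughout, and by~\eqref{eq:minus} the budget is not $-1$ when $\Phi$ is finite.

Consider a nontrivial round that starts with $\Phi$ finite. Let $\hat y$ be the prediction, let $\Phi'$ be the dimension of the next state, and let $y$ attain the maximum in $s_\bot$. Then
\[
\Phi'\ \le\ s_{\hat y}\ \le\ \min\{s_\bot,s_y\}
\ =\ \min\{\ELdim(V_y,j),\ \ELdim(V_{-y},j-1)\}\ \le\ \Phi-1 .
\]
The three inequalities hold by the definitions of the update and the scores, by minimality of $s_{\hat y}$, and by Lemma~\ref{lem:join}, respectively.

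Thus $\Phi$ starts at most $m$, drops by at least one in each nontrivial round, and does not change in other rounds. Since it stays nonnegative, there are at most $m$ nontrivial rounds. Since it stays finite, the budget never reaches $-1$, so there are at most $k$ mistakes.

(b) The adversary walks from the root to a leaf of a $(k,m)$-difficult tree for $\calH$, showing the example at each internal node. If the learner predicts a label, the adversary reveals the opposite label and takes the solid edge on that side. If the learner abstains, it takes the dashed edge and reveals that edge's label. The hypothesis at the leaf realizes the sequence. Every round is nontrivial, and the mistakes are the solid edges taken. So the learner makes more than $k$ mistakes or has at least $m$ nontrivial rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
As above, it suffices to show that $\Phi'\le\Phi-1$ in a nontrivial round with $\Phi$ finite. After an abstention this holds by the rule, since finite dimensions are integers. If the rule predicts $y$ and errs, then $\ELdim(V_y,j)\ge\Phi$, so Lemma~\ref{lem:join} forces $\Phi'=\ELdim(V_{-y},j-1)\le\Phi-1$.
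\end{proof}

\section{Proofs from Section~\ref{sec:growth}}
\label{app:growth}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $T$ be a $(k,t)$-difficult tree for $\calH$. Form a depth-$t$ $\calX$-valued tree $T'$ by keeping the examples of $T$ at depths less than $t$ and filling the remaining positions arbitrarily.

For each $A\subseteq\{1,\dots,t\}$ with $|A|\le k+1$, walk down $T$ from the root. At step $i$, take the dashed edge if $i\notin A$, and the solid edge to the other child if $i\in A$. Stop once $t$ steps have been made or $k+1$ solid edges have been used. Until then the walk has fewer than $t$ edges, at most $k$ of them solid, so it is not at a leaf and can continue. Let $h_A$ be the hypothesis at any leaf at or below its endpoint.

Suppose $A\ne A'$, and let $i$ be the least element lying in exactly one of them. The two sets have the same elements below $i$, and there are at most $k$ of these, because one set also contains $i$. So both walks make step $i$, from the same node and to different children. Hence $h_A$ and $h_{A'}$ realize different paths of $T'$. There are $\binom{t}{\le k+1}$ sets $A$, which proves the first claim. Applying it to every $t\le\ELdim(\calH,k)$ gives the second.
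\end{proof}

\section{Proofs from Section~\ref{sec:nonreal}}
\label{app:nonreal}

For part (b) we use Littlestone's theorem~\cite{L88}: if $\Ldim(\calH)=d$, then some deterministic learner never abstains and makes at most $d$ mistakes on every $\calH$-realizable sequence.

\begin{proof}[Proof of Theorem~\ref{thm:nonreal}]
Put $K=k+1$. Both bounds exceed $k$, so it suffices to bound an arbitrary integer $t$ with $K\le t\le\ELdim(\calH^l,k)$. Write $B_j=\binom{t}{\le j}$. By Theorem~\ref{thm:growth}, some depth-$t$ $\calX$-valued tree has at least $B_K$ paths that are $\calH^l$-realizable.

Take such a path $(x_1,\epsilon_1),\dots,(x_t,\epsilon_t)$, and choose $h\in\calH$ that differs on at most $l$ points from a function realizing it. Let $E$ be the set of steps $i$ at which $x_i$ appears for the first time and $\epsilon_i\neq h(x_i)$. Then $|E|\le l$. The pair $(h,E)$ determines the path from the root down: a repeated example keeps its earlier label, and a new example $x_i$ has label $h(x_i)$, flipped if $i\in E$.

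(a) The encoding gives $B_K\le|\calH|B_l$. Let $r=(t-k)/K>0$. For $1\le i\le K$,
\[
\binom ti=\frac{t-i+1}{i}\binom t{i-1}\ge r\binom t{i-1}.
\]
Summing gives $B_j\ge rB_{j-1}$ for $1\le j\le K$. Therefore $r^{K-l}\le B_K/B_l\le|\calH|$, that is, $t\le k+K|\calH|^{1/(K-l)}$.

(b) Let $F$ be the set of rounds on which Littlestone's learner errs on $(x_1,h(x_1)),\dots,(x_t,h(x_t))$, so $|F|\le d$. In decoding the path, we can obtain each $h(x_i)$ in turn by simulating this learner and flipping its prediction when $i\in F$. So $(F,E)$ determines the path, and $B_K\le B_dB_l$. Let $u=t/K\ge1$. For every $j\ge0$,
\[
B_j\le\sum_{i=0}^{t}\binom ti u^{j-i}=u^j(1+1/u)^t\le u^je^K .
\]
Hence $u^K\le\binom tK\le B_K\le B_dB_l\le u^{d+l}e^{2K}$, that is, $t\le Ke^{2K/(K-l-d)}$.
\end{proof}

\end{document}
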